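# Vaccine Hesitancy in Mid-Sized Communities Separates the Invasion and Elimination Thresholds Under Slowly Waning Immunity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaccination targets are usually set by pushing a reproduction number below one, on the understanding that a disease that cannot invade will also disappear. This is true in the well-mixed SIRS-V$_\kappa$ model, where a vaccine confidence $\kappa$ caps the coverage of a perfect vaccine. We study that model on a network of regions, each made up of infinitely many communities of $m$ people. Let $\alpha$ be the ratio of the duration of natural immunity to the infectious period, and let $\alpha\to\infty$ with $m=\alpha^{a+o(1)}$, $a\ne2$. Suppose that the confidence of some region is below the well-mixed herd immunity level, and that no region is exactly at that level. We determine the asymptotics of the largest value $\mathcal R_c$ such that a reproduction number below $\mathcal R_c$ guarantees elimination. If $a<2$ or $a>3$, then $\mathcal R_c\to1$. If $2<a<3$, then $\mathcal R_c$ is exponentially small in $m/\alpha^2$, with an explicit rate. In this intermediate range, with weak coupling between communities, a disease can be unable to invade an entirely unvaccinated population, while its elimination from all initial states requires the full herd immunity level of confidence.

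## I. Introduction

The threshold principle has organized epidemic modeling since Kermack and McKendrick. In 1957, Bartlett observed that population size matters as well, since measles persists in large towns and fades out in small ones [1]. For a population divided into many communities, the usual threshold is the community reproduction number $\mathcal R_*$ [2]. When infection gives no immunity, $\mathcal R_*$ decides both whether a disease can invade and whether it can persist [3], [4]. The same number is used for models with waning immunity [5], although the monotonicity behind the earlier results is then lost.

Vaccine hesitancy makes the distinction between invasion and persistence important, because refusal tends to cluster [6]. Leung, Gibbs, and Paré [7] represent hesitancy by a carrying capacity $\kappa$ for vaccination. With transmission rate $\beta$ and recovery rate $\gamma$, their disease-free equilibrium is globally stable exactly when $(1-\kappa)\beta/\gamma\le1$. They ask what happens on a network whose populations differ in confidence. If each population is a continuum, as in the network SIRS model of [8], the linearized system bounds the nonlinear one, and a reproduction number below one again gives elimination. Such models cannot represent local fade-out.

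Fade-out in a single community has been studied extensively. The lifetime of the endemic state has been approximated by diffusion and WKB methods [9], [10], [11], and analyzed rigorously for fixed rates [12], [13]. The probability of surviving the trough after a first wave is approximated in [14], [15], and the effect of vaccination on it is simulated in [16]. Persistence below the invasion threshold is known to arise from imperfect vaccines [17] and, in ecology, from the rescue effect [18]. To our knowledge, it has not been determined when $\mathcal R_*<1$ implies elimination in a community model with waning immunity and a perfect vaccine.

This work answers that question asymptotically, for slow waning and community sizes $m=\alpha^{a+o(1)}$ with $a\neq2$. Suppose that some region has $\kappa<1-\gamma/\beta$ and that none has $\kappa=1-\gamma/\beta$. Theorem 1 shows that the threshold $\mathcal R_*=1$ is asymptotically exact for $a<2$ and for $a>3$. For $2<a<3$, it is wrong by a factor exponential in $m/\alpha^2$. The theorem gives the exponential rate and locates the upper transition at an explicit multiple of $\alpha^3$.

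The mechanism is as follows. One imported case in a mid-sized community causes a wave so large that the disease burns out. A second case, arriving just as the susceptibles have been replenished to their threshold, starts a gentle wave that can settle into a long endemic period. Communities therefore become endemic at a rate quadratic in the import rate, which no linearization detects. The single-community estimates that we need have familiar counterparts in the work cited above, and we prove them only as tools.

## II. Networked SIRS-V$_\kappa$ Model

There are $J$ regions, each consisting of infinitely many communities of $m$ residents. The state of a community in region $j$ is a vector of counts $z=(S,I,R,V)$ with sum $m$ and $V\le\kappa_jm$. Its transition rates are

$$
\begin{aligned}
&S\to I:\ (\beta I/m+\eta_j)S, \qquad I\to R:\ \gamma I,\qquad R\to S:\ \omega R,\\
&S\to V:\ \rho\Big(1-\frac{V}{\kappa_jm}\Big)S,\qquad R\to V:\ \rho\Big(1-\frac{V}{\kappa_jm}\Big)R .
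\end{aligned}\tag{1}
$$

There is no vaccination if $\kappa_j=0$. For $\eta_j=0$, the fluid limit of (1) is the model of [7].

Let $Q_j(\eta_j)$ be the rate matrix of (1), and let $p_j(z)$ be the fraction of the communities of region $j$ that are in state $z$. As in [3], [5], the network evolves by

$$
\dot p_j=p_jQ_j(\eta_j),\qquad \eta_j=\varepsilon\sum_kw_{jk}\bar I_k,\qquad \bar I_k=\frac1m\sum_z I\,p_k(z).\tag{2}
$$

Besides $\beta$ and $\gamma$, the parameters are:

- $\kappa_j\in[0,1)$, the vaccine confidence of region $j$;
- $\rho>0$, the roll-out rate;
- $\omega>0$, the waning rate, with $\alpha=\gamma/\omega$;
- $\varepsilon>0$, the strength of transmission between communities;
- $w_{jk}\ge0$, the contact weights between regions.

**Definition II.1 (Hesitant Region).** Put $c_j=(1-\kappa_j)\beta/\gamma$. Region $j$ is *hesitant* if $c_j>1$.

**Assumption 1 (Slow waning).** The numbers $\beta,\gamma,\kappa_j,w_{jk}$ are fixed, and $c_j\ne1$ for all $j$. The matrix $w$ is irreducible with positive diagonal. We consider a sequence of systems in which each $\kappa_jm$ is an integer, $\alpha\to\infty$, and $\log m/\log\alpha\to a\in(0,\infty)\setminus\{2\}$.

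Assumption 1 holds throughout, and asymptotic statements are made for all sufficiently large $\alpha$.

**Definition II.2 (Reproduction Number and Elimination Threshold).** At the disease-free equilibrium (DFE) $p^d$, every community of region $j$ is in state $((1-\kappa_j)m,0,0,\kappa_jm)$. Let $A_j=\mathbb E\int_0^\infty I\,dt$ when one resident of such a community is infected and there are no imports. Then $\mathcal R_*$ is the spectral radius of the matrix $[\varepsilon(1-\kappa_j)A_jw_{jk}]$. The *elimination threshold* is

$$
\mathcal R_c=\sup\{r:\ \text{the DFE is globally asymptotically stable (GAS) for every }\varepsilon\text{ with }\mathcal R_*<r\}.
$$

We write $C$ for positive constants that do not depend on $\alpha$ or $\varepsilon$. Since $w_{jj}>0$, the number $A_{\max}=\max_jA_j$ satisfies

$$
C^{-1}\varepsilon A_{\max}\le\mathcal R_*\le C\varepsilon A_{\max}.\tag{3}
$$

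**Lemma II.1 (Invasion threshold).** *The DFE is locally asymptotically stable if $\mathcal R_*<1$ and unstable if $\mathcal R_*>1$. In particular, $\mathcal R_c\le1$.*

*Proof.* Use as coordinates the masses $p$ of all states other than the DFE states. The Jacobian is the sum of a transient subgenerator and a nonnegative import matrix, and its next generation matrix has spectral radius $\mathcal R_*$. Its spectral bound $s$ therefore has the sign of $\mathcal R_*-1$ [19]. This gives stability when $s<0$.

If $s>0$, the nonnegative Perron functional $\ell$ is positive on all states with $I\ge1$, by irreducibility. The nonlinear terms are then $O(\|p\|\,\ell(p))$. Hence $\ell(p)$ grows at rate at least $s/2$ near the DFE. ∎

## III. Stability Analysis

This section first estimates the response of one community to imported cases and then closes the feedback loop in (2). We measure time in units of $1/\gamma$, so that $\gamma=1$ and $\omega=1/\alpha$.

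Two exponents govern the answer. For $c>1$ and $(x,y)\in\mathbb R^2$, put

$$
u=e^x-1,\quad H=u-x+\tfrac12y^2,\quad \mathcal X=-y\partial_x+u\partial_y,\quad D=(c-1)u^2+y^2,\quad N=u^2e^{-x}.
$$

Each level set $\{H=h\}$ with $h>0$ is a closed orbit of $\mathcal X$. Let $\langle\cdot\rangle_h$ denote the time average over it, and set

$$
\psi(h)=\frac{\langle D\rangle_h}{\langle N\rangle_h},\qquad K(c)=\int_0^\infty\psi(h)\,dh .
$$

Lemma III.5 shows that $K(c)$ is finite. Let $\hat c\in(0,1)$ solve $\hat ce^{-\hat c}=ce^{-c}$.

**Definition III.1 (Lifetime and Trough Exponents).** For a hesitant region $j$, put

$$
\Lambda_j=K(c_j)\Big(1-\kappa_j-\frac\gamma\beta\Big)\frac m{\alpha^2},\qquad \Delta_j=\alpha\int_{\hat c_j}^1\frac{1-b}{c_j-b}\,db .
$$

Taking maxima over hesitant regions, let $\Lambda_{\max}=\max_j\Lambda_j$ and $\Theta=\max_j(\Lambda_j-\Delta_j)_+$.

### A. One hesitant community

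Until Section III-D, we consider a community of a hesitant region in which vaccination is complete, and we drop the index $j$. Put

$$
n=(1-\kappa)m,\qquad\lambda=\beta/m=c/n,\qquad b=\lambda S .
$$

Let $\mathcal G$ be the generator without imports. With imports it is $\mathcal G_\eta=\mathcal G+\eta S\partial^+$, where $\partial^+f=f(S-1,I+1,R)-f(S,I,R)$. There are no imports unless they are mentioned.

Let $\tau$ be the first time that $I=0$, and put

$$
U(z)=\mathbb E_z\int_0^\tau I\,dt,\qquad M=\max_zU(z).
$$

Then $\mathcal GU=-I$ and $A=U(n-1,1,0)$. The number of recoveries is at most $n$ plus the number of wanings. Hence, for every stopping time $\sigma$,

$$
\mathbb E\int_0^\sigma I\,dt\le n(1+\omega\mathbb E\sigma).\tag{4}
$$

In counts, the endemic equilibrium of [7] is $I^*=\omega(n-1/\lambda)/(1+\omega)$ and $R^*=I^*/\omega$. Put

$$
\Omega=\sqrt{\lambda I^*},\qquad L=\omega I^*,\qquad x=\log(I/I^*),\qquad y=\Omega(R-R^*)/I^* .
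$$

Then $\Omega^2=(c-1)\omega/(1+\omega)$ and $\Lambda\sim KL$. Direct substitution gives

$$
b-1=-\Omega y-\Omega^2u,\qquad \mathcal Gy=\Omega u-\omega y.\tag{5}
$$

**Lemma III.1 (Occupation bounds).** *Let $\theta=I/(I+1/\Omega)$ and $Y=I/I^*+\theta(b-1)^2/\omega$. From every initial state,*

$$
\omega\,\mathbb E\int_0^{\tau\wedge1/\omega}\frac I{I^*}\,dt\le C,\qquad \omega\,\mathbb E\int_0^{\tau\wedge1/\omega}Y\,dt\le C\log n .
$$

*Moreover, $y^2\le C(1+Y)/\theta$ when $I\geq1$.*

*Proof.* The first bound follows from (4). For $g=\log(1+\Omega I)$, Taylor's formula gives $\mathcal Gg=(b-1)\theta+O(\Omega\theta)$. Both $\mathcal Gb$ and the covariation rate of $b$ and $g$ are $O(\omega+\lambda I)$. Since $\lambda I=\Omega^2I/I^*$,

$$
\mathcal G[(b-1)g]\ge\tfrac12\theta(b-1)^2-C\omega(1+I/I^*)\log n .
$$

As $|(b-1)g|\le C\log n$, Dynkin's formula gives the second bound. The last claim follows from (5) and $\Omega^2|u|\le c$. ∎

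### B. Small communities

**Lemma III.2 (Fast extinction).** *If $a<2$, then $\omega\max_z\mathbb E_z\tau\to0$.*

*Proof.* Take $B=\alpha^{q}$ with $\max(1/2,a-1)<q<1$, and let

$$
s(I)=\sum_{k=1}^I\frac1{k-1/2},\qquad \mathcal E=B+I-I^*s(I)+\frac\lambda2(R-R^*)^2 .
$$

Since $I^*\log n=o(B)$, we have $\mathcal E\ge B/2+I+\frac\lambda2(R-R^*)^2$. For $I\ge1$ we have $\mathcal Gs\le b-1-1/(2I)$, so (5) gives

$$
\mathcal G\mathcal E\ge \frac{I^*}{2I}-\lambda(I-I^*)^2-\lambda\omega(R-R^*)^2 .
$$

The jumps of $\mathcal E$ are $o(B)$, and its quadratic variation rate is $O(I+I^*+I^{*2}/I)$. Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get

$$
\mathcal G\log\mathcal E\ge\frac{I^*}{4I\mathcal E}-C\Big(\omega+\frac{I^*}{B^2}\Big)\Big(1+\frac I{I^*}\Big).
$$

Dynkin's formula and Lemma III.1 now give

$$
\mathbb E\int_0^{\tau\wedge1/\omega}\frac{I^*}{I\mathcal E}\,dt\le C\Big(\log n+\frac{I^*}{\omega B^2}\Big).
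$$

Let $\ell=\log^2n$. When $Y\le\ell$, Lemma III.1 gives

$$
I\mathcal E/I^*\le\ell(B+I)+Iy^2/2\le C\ell(B+\ell I^*+1/\Omega)\le C\ell B.
$$

Splitting time according to whether $Y\le\ell$, we obtain

$$
\omega\,\mathbb E(\tau\wedge1/\omega)\le C\ell\,(\omega B\log n+I^*/B)+C/\log n\to0
$$

uniformly in the initial state. In particular $\mathbb P(\tau>1/\omega)\to0$, and the Markov property completes the proof. ∎

We will use a version of Sellke's construction [20]. Measure time by the *pressure* $\int I\,dt$. On this clock, recoveries form a unit Poisson process, and each spell of susceptibility has an independent exponential length with rate $\lambda$.

**Lemma III.3 (Effect of one more case).** *If $a<2$, then $\partial^+U\le(1+o(1))A$ uniformly in the state.*

*Proof.* Let $U^\circ(S,I)$ be the value of $U$ for $\omega=0$ and the same $\lambda$. It is the mean final size of an SIR epidemic.

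Deleting the spells that begin by waning can only lower the final pressure. Starting the first $k$ of these spells at pressure zero gives an SIR epidemic that dominates ours until the $(k+1)$st waning. Thus

$$
U^\circ(S,I)\le U(S,I,R)\le U^\circ(S+k,I)+M\,\mathbb P(\text{more than }k\text{ wanings before }\tau).
$$

Take $k=\lceil\delta n\rceil$. By (4) and Lemma III.2, $M\le2n$, and the probability is at most $\omega\mathbb E\tau/\delta=o(1)$.

We use the classical final size theorems [20, Ch. 4] in the following form. Suppose $S/n\to s$, $I/n\to i$, and $I\to l\in\{0,1,\dots,\infty\}$. Then $U^\circ/n\to\pi\zeta$, where $\zeta$ is the largest root of $\zeta=i+s(1-e^{-c\zeta})$. Here $\pi=1-\min(1,1/(cs))^l$ for finite $l$, and $\pi=1$ for $l=\infty$. The case $l=\infty$, $i=0$ follows from the others by monotonicity in $I$.

This limit is continuous in $s$. Passing to subsequences and letting $\delta\to0$ shows that $U=U^\circ+o(n)$ uniformly. The limit also shows that $A\ge n/C$.

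In an SIR epidemic, those infected are the vertices reachable from the initial cases in a random digraph. Hence

$$
U^\circ(S-1,I+1)\le U^\circ(S,I)+U^\circ(n-1,1),
$$

and the claim follows. ∎

### C. Large communities

Throughout this subsection $a>2$, so $L$ exceeds a positive power of $n$. For fixed $h>0$, we call $\mathcal C_h=\{I\ge1,\ H\le h\}$ the *core*. It is a neighborhood of $(I^*,R^*)$.

We use Kendall's formula [21]. A linear birth–death process with one ancestor, birth rate $b(t)$, and death rate $1$ is alive at time $t$ with probability

$$
\Big(1+\int_0^t e^{\int_0^s(1-b)}\,ds\Big)^{-1}.\tag{6}
$$

**Lemma III.4 (Extinction and entry to the core).**

*(a) If initially $b\le1+\nu$, where $\Omega\le\nu\le1$, then $\mathbb P(\tau\le1/\nu)\ge\frac12e^{-CI\nu}$.*

*(b) There is $C_0\ge3$ such that, from any state, with probability at least $1/n$ the infection dies or the chain visits $\{H<C_0\log n\}$ by time $2/\omega$.*

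*(c) From a state $z$ with $I\geq1$, the chain reaches $\mathcal C_h$ by time $C(1+H(z))/\omega$ with probability at least $\frac12e^{-H(z)}$. Here $C$ may depend on $h$.*

*Proof.* (a) Obtain the wanings by thinning a Poisson process of rate $\omega n$. With probability at least $1/2$, this process has at most $2\omega n/\nu$ points by time $1/\nu$. In that case $b\le1+C\nu$ throughout, and $I$ is dominated by an independent linear birth–death process with birth rate $1+C\nu$. Apply (6) to each ancestor.

(b) By Lemma III.1, with probability at least $1/2$ the infection dies or the chain visits $\{Y\le C\log n\}$ by time $1/\omega$. If $I\ge1/\Omega$ at that visit, then $y^2\le C\log n$, so $H<C_0\log n$. Otherwise $|b-1|\le\nu:=C\sqrt{\Omega(\log n)/I}$. Then $I\nu\le C\sqrt{\log n}$, and (a) applies.

(c) Let $W=e^{-H}=(I/I^*)e^{-u-y^2/2}$, which vanishes at $I=0$. A jump that changes $I$ by $\iota$ multiplies $W$ by $(1+\iota/I)e^s$, where $-s=O(1/I^*)$ is the jump of $u+y^2/2$. From $e^s\ge1+s$ and (5),

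$$
\mathcal GW\ge W(\Omega^2u^2+\omega y^2-C/I^*).
$$

Since $1/I^*=o(\omega)$, we have $\mathcal GW\ge\omega W/C$ outside the core. Let $\sigma$ be the entrance time. Optional stopping and $W\le1$ give $W(z)\le\mathbb P(\sigma\le t)+e^{-\omega t/C}$, which proves (c). ∎

The function $H$ is a classical type of Lyapunov function for the SIRS equations, and a related one is used for stochastic survival in [13]. To obtain the exact exponent, we correct it by averaging over the fast oscillation, in the manner of [22]. For smooth functions $\Psi(h)$ and $\chi(x,y)$, put

$$
\mathcal Q=\mathcal X\chi-\Psi'(H)D+\Psi'(H)^2N .
$$

Away from the origin, integration along orbits gives a smooth $\chi$ that makes $\mathcal Q$ equal to its orbit average:

$$
\mathcal Q=\Psi'\langle N\rangle(\Psi'-\psi).\tag{7}
$$

**Lemma III.5 (A global test function).** *We have $K<\infty$. For each $\delta>0$, there are smooth $\Psi$ and $\chi$ with $\Psi(0)=0$, $\Psi'>0$, $\Psi(\infty)\le K+\delta$, and*

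$$
\mathcal Q\ge C^{-1}He^{-x}(1+H)^{-5}.
$$

*Near the origin, $\Psi'=c+1$ and $\chi=-(c+2)xy$. For large $H$, $\Psi'=H^{-2}$ and $\chi=y(2\log H-x)$, and there $\mathcal X\chi\ge H/4$ whenever $x\ge-H/2$.*

*Proof.* Near the origin, the stated choice gives $\mathcal Q=y^2+cx^2+O(|x|^3)$.

For large $H$, the stated choice gives $\mathcal X\chi=y^2+u(2\log H-x)$ and $\Psi'D\le C$. There are three cases.

- If $x\ge0$, then $e^x\le2H+2$, so $\mathcal X\chi\ge y^2+u\ge H$.
- If $-H/2\le x<0$, then $y^2\ge H$ and $|u|<1$, so $\mathcal X\chi\ge H/4$.
- If $x<-H/2$, then $\mathcal X\chi\ge-2H$, while $N\ge e^{-x}/2\ge e^{H/2}/2$.

Since also $N\ge e^{-x}/4$ for $x\le-1$, in all cases $\mathcal Q\ge H^{-4}e^{-x}/4$.

Averaging $\mathcal Q>0$ over orbits shows that $\psi<c+1$ near $0$ and that $\psi<h^{-2}$ near infinity. Hence $K<\infty$. We can therefore choose a smooth $\Psi'>\psi$ with the stated forms at both ends and with integral at most $K+\delta$.

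On an overlapping middle range of $H$, use (7), which is positive. Join the three choices of $\chi$ by a partition of unity in $H$. This preserves the inequalities because $\mathcal XH=0$. ∎

**Lemma III.6 (Endemic lifetime).**

*(a) For each $\delta\in(0,1)$ there is $h>0$ with the following property. Uniformly over initial states in $\mathcal C_h$ and import rates $\eta(t)\le1/n$, we have $\mathbb P(\tau>e^{(1-\delta)\Lambda})\to1$.*

*(b) $M\le e^{(1+o(1))\Lambda}$.*

*Proof.* Let $\Psi$ and $\chi$ be smooth, with $\chi$ and $\nabla\chi$ zero at the origin. Suppose that their derivatives up to order three grow at most polynomially in $H$. Put

$$
F=\Psi(H)+(\omega/\Omega)\chi,\qquad I_0=L/(\Omega\log n).
$$

We expand the generator on states with $I\ge I_0$ and $H=O(\log n)$. Write $\tilde O$ for bounds up to powers of $\log n$. On these states $e^x=\tilde O(1)$ and $b=1+\tilde O(\sqrt\omega)$, and $u,y,\nabla\chi$ are $\tilde O(\sqrt H)$.

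Infections and recoveries change $x$ by $\log(1\pm1/I)$. Recoveries and wanings change $y$ by $\pm\Omega/I^*$, and wanings have rate $O(I^*)$. Taylor's formula, (5), and $H_{xx}-H_x=1$ give

$$
\begin{aligned}
\mathcal GF&=(b-1)F_x+(\Omega u-\omega y)F_y+I^{-1}\big[F_{xx}-F_x+\tilde O(\sqrt\omega)\big]\\
&=\omega\big[\mathcal X\chi-\Psi'D+\tilde O(\sqrt\omega)H\big]+I^{-1}\big[\Psi'+\tilde O(H)+\tilde O(\sqrt\omega)\big].
\end{aligned}
$$

At infections and recoveries, $F$ jumps by $\pm\Psi'u/I+\tilde O(\sqrt{\omega H}/I+I^{-2})$. At wanings it jumps by $\tilde O(\sqrt{\omega H}/I^*+(I^*)^{-2})$. All jumps of $LF$ are therefore $\tilde O(\sqrt\omega)$.

Expand the exponential to second order, using $L/I=\omega e^{-x}$ and $\sqrt H/I\le\sqrt\omega H+1/(\sqrt\omega I^2)$. The quadratic term contributes $L\omega\Psi'^2N$ to leading order, and we obtain

$$
e^{-LF}\mathcal Ge^{LF}=L\omega\big[\mathcal Q+\tilde O(\sqrt\omega+1/L)He^{-x}\big]+\omega e^{-x}\big[\Psi'+\tilde O(\sqrt\omega)\big].\tag{8}
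$$

(a) Choose $h<h_1$ and a nondecreasing $\Psi$ with $\Psi'=(1-\delta/4)\psi$ on $[h,h_1]$ and $\Psi(h_1)-\Psi(h)\ge(1-\delta/2)K$. Choose $\chi$ by (7) on $\{h\le H\le h_1\}$, and let both functions vanish near the origin.

Then $\mathcal Q\le-1/C$ on this annulus. On $\{H\le h_1\}$, imports add only $O(\omega)$ to (8). Hence $\mathcal G_\eta e^{LF}\le0$ on the annulus, and $\mathcal G_\eta e^{LF}\le ne^{L(\Psi(h)+o(1))}$ on the core. By Dynkin's formula, the probability of leaving $\{H\le h_1\}$ by time $T$ is at most

$$
(1+nT)\,e^{-(1-\delta/2-o(1))KL}.
$$

This tends to zero for $T=e^{(1-\delta)\Lambda}$.

(b) Take $\Psi$ and $\chi$ from Lemma III.5, and let $h_2=C_0\log n$. On $\{I>I_0,\ H<h_2\}$ we have $F\ge0$, and (8) gives $\mathcal Ge^{LF}\ge\omega^2$. Also $F\le K+\delta+o(1)$ up to the exit from this set. The mean exit time is therefore at most $e^{(K+2\delta)L}$.

Suppose that $I>I_0$ at the exit, so that $|H-h_2|\le1$. Continue until the chain leaves

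$$
\mathcal A=\{I>I_0,\ |H-h_2|<\log n\}.
$$

On $\mathcal A$ we have $x\ge-\log n\ge-H/2$. Thus $\mathcal G\chi=\Omega\mathcal X\chi+\tilde O(\omega+1/I_0)\ge\Omega$, and the mean exit time is $\tilde O(1/\Omega)$. Meanwhile, $H$ has drift $\tilde O(\omega+1/I_0)$ and quadratic variation rate $\tilde O(1/I_0)$. Its expected absolute change is therefore $o(1)$. With probability tending to one, the chain leaves $\mathcal A$ through $I\le I_0$.

When $I\le I_0$ and $H=O(\log n)$, Lemma III.4(a) applies with $\nu=C\Omega\sqrt{\log n}$. It gives extinction with probability $e^{-o(L)}$.

Precede these steps with Lemma III.4(b). From every state we then have $\mathbb P(\tau\le e^{(K+3\delta)L})\ge e^{-o(L)}$. The Markov property gives $M\le n\max_z\mathbb E_z\tau\le e^{(K+4\delta)L}$, and $\delta$ is arbitrary. ∎

**Lemma III.7 (One imported case).** *We have $\log A=(\Lambda-\Delta)_++o(\Lambda)$, and $A\le Cn$ when $\Lambda\le\Delta/2$. Moreover, from $(n-1,1,0)$, with probability at least $1/C$ the infection dies before time $2n$ in a state with $R>R^*$.*

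*Proof.* Fix a small $\delta>0$. In this proof $C$ does not depend on $\delta$. Call an event *negligible* if its probability is at most $e^{-n/C_\delta}$ for some constant $C_\delta$. Such events do not affect the estimates, because $\log M+1/\omega=o(n)$.

*The first wave.* Let $\zeta>0$ solve $\zeta=1-e^{-c\zeta}$, so that $\hat c=c(1-\zeta)$. By pressure $sn$, about $n(1-e^{-cs})$ of the original spells have ended, and there have been about $sn$ recoveries. Outside a negligible event, both approximations hold for all $s\le1$, to within any prescribed fixed fraction of $n$.

Take a small $\xi>0$. The function $1-e^{-cs}-s$ is positive on $[\xi,\zeta-\xi]$. So if the pressure reaches $\xi n$, then $I$ stays of order $n$ until the pressure reaches $(\zeta-\xi)n$, and this takes bounded time.

Before pressure $\xi n$ there are at most $2\xi n$ recoveries, and hence at most that many wanings. In the bounded time that follows there are at most $\xi n$ further wanings, outside a negligible event. For $\xi$ small enough, the chain is then in

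$$
\mathcal W=\{1\le I\le\delta n,\ |b-\hat c|\le\delta\}.
$$

The pressure and the time elapsed are both at most $n$. By comparison with the SIR epidemic, $\mathcal W$ is reached in this way with probability at least $1-1/c-o(1)$.

*The trough, upper bound.* Restart time in $\mathcal W$, and let $\bar b(t)=c-(c-\hat c)e^{-\omega t}$. Define $t_1=O(1/\omega)$ by $\bar b(t_1)=1$. Then $\int_0^{t_1}(1-\bar b)\,dt=\Delta$.

Those who are recovered at time $0$ lose immunity independently. Let $Z(t)$ count new infections. Outside a negligible event,

$$
\bar b-C\delta-\lambda Z\le b\le\bar b+C\delta\quad\text{on }[0,t_1].\tag{9}
$$

Since $I\exp(\int(1-b))$ is a martingale, $\mathbb P(\tau>t_1)\le2ne^{-\Delta+C\delta/\omega}$. Together with (4), this gives

$$
A\le Cn+2nM e^{-\Delta+C\delta/\omega}.\tag{10}
$$

*The trough, lower bound.* Define $t_2$ by $\bar b(t_2)=1-\sqrt\delta$. Under (9), $b\le1-\sqrt\delta/2$ before $t_2$. On the pressure clock, infections then have rate at most $1-\sqrt\delta/2$, while recoveries have rate $1$. Since $I(0)\le\delta n$, Poisson tail bounds show that the pressure and $Z$ both stay below $4\sqrt\delta\,n$ until $t_2$, outside a negligible event.

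Hence $b\ge\bar b-C\sqrt\delta$ on $[0,t_2]$. Couple $I$ from below with a linear birth–death process having this birth rate, until the inequality first fails. By (6), with probability at least $e^{-\Delta-C\sqrt\delta/\omega}$, all these bounds hold and the infection is alive at $t_2$.

At that time $I\le C\sqrt\delta\,n$ and $|b-1|\le C\sqrt\delta$, so $H\le C\sqrt\delta/\omega$. Lemmas III.4(c) and III.6(a) give

$$
A\ge\exp\big((1-\delta)\Lambda-\Delta-C\sqrt\delta/\omega\big).\tag{11}
$$

If $\Lambda\le\Delta/2$, then (10) and Lemma III.6(b) give $1\le A\le Cn$. Otherwise $1/\omega=O(\Lambda)$, and the formula for $\log A$ follows from (10), (11), and $A\ge1$ as $\delta\to0$.

Finally, the martingale bound shows that, from $\mathcal W$, the infection dies before $t_2$ with probability tending to one. Then $b<1$, so $R>n-1/\lambda>R^*$. ∎

The next lemma describes the effect that $\mathcal R_*$ misses.

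**Lemma III.8 (Two imported cases).** *Let $0<\delta<1/2$, $\eta_0=e^{-(1/2-\delta)\Lambda}$, and $T=e^{(1-\delta)\Lambda}$. Uniformly over initial states and deterministic import rates $\eta(t)\in[\eta_0,n^{-5/2}]$, we have $\mathbb P(I(T)\ge1)\to1$.*

*Proof.* Take $h$ from Lemma III.6(a). We claim that, from any state, the chain enters $\mathcal C_h$ within time $Cn$ with probability at least $\eta_0^2n^{-C}$.

Imports can be obtained by thinning an independent Poisson process of rate $n\eta(t)$. Forbidding them for a time $Cn$ therefore costs only a factor $1-o(1)$. By Lemma III.4(b) and (c), with probability at least $n^{-C}$ the chain reaches either the core or $\{I=0\}$ within time $n$. From $\{I=0\}$, require the following events in order.

1. All immunity wanes within time $2(\log n)/\omega$. This has probability at least $1/2$.
2. A case is imported within unit time. This has probability at least $\eta_0/2$.
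3. The resulting wave ends with $R>R^*$ within time $2n$. By Lemma III.7, this has probability at least $1/C$.
4. $R$ falls to $\lceil R^*\rceil$ within time $2(\log n)/\omega$, and the next transition is an import within unit time. This has probability at least $\eta_0/(Cn)$.
5. The chain, which now has $H\le1+\log n$, enters the core within time $n$. By Lemma III.4(c), this has probability at least $1/(Cn)$.

This proves the claim. Since $T\eta_0^2=e^{\delta\Lambda}$ exceeds every power of $n$, the chain enters the core before $T$ with probability tending to one. By Lemma III.6(a), it is then still infected at time $T$ with probability tending to one. ∎

### D. The network

**Proposition 1 (Persistence).** *Suppose that $a>2$ and that some region is hesitant. Fix $\delta\in(0,1/2)$, and let*

$$
e^{-(1/2-\delta)\Lambda_{\max}}\le\varepsilon\le m^{-3}.
$$

*Then (2) has an endemic equilibrium. Moreover, for a nonempty open set of initial conditions, at least half of the communities of some region contain infection at all times.*

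*Proof.* Choose $j$ with $\Lambda_j=\Lambda_{\max}$, and take $\eta_0,T,h$ from Lemma III.8 applied with $\delta/2$. Put $\bar\eta=\varepsilon\max_i\sum_kw_{ik}$. Then $\eta_j\le\bar\eta\le n^{-5/2}$ always holds.

Let $f(t)$ be the fraction of the communities of region $j$ that contain infection. Whenever $f\ge1/2$, we have $\eta_j\ge\varepsilon w_{jj}/(2m)\ge\eta_0$.

Start with $p_j(\mathcal C_h)>3/4$, and suppose that $t^*$ is the first time at which $f=1/2$. If $t^*\le T$, this contradicts Lemma III.6(a). If $t^*>T$, apply Lemma III.8 on $[t^*-T,t^*]$ to the communities that have completed vaccination. Their mass exceeds $3/4$, so again $f(t^*)>1/2$, a contradiction.

For a constant import rate, a community that has completed vaccination has a unique stationary law, which depends continuously on that rate. Inserting these laws into (2) defines a continuous map on vectors of import rates. By Lemma III.8, it maps the box $\{\eta\in[0,\bar\eta]^J:\eta_j\ge\eta_0\}$ into itself. Brouwer's theorem gives an endemic equilibrium. ∎

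**Proposition 2 (Elimination).** *Fix $r<1$ and $\delta>0$, and suppose that $\mathcal R_*\le r$. The DFE is GAS if no region is hesitant, if $a<2$, or if $a>2$ and $\varepsilon\le e^{-(1/2+\delta)\Lambda_{\max}}$.*

*Proof.* Fix a small $\xi>0$, and let $\bar\eta=\varepsilon\max_i\sum_kw_{ik}$. For each region, we construct a function $\Phi\ge0$ on the states with $V=\kappa m$. It vanishes at the DFE state and satisfies

$$
\mathcal G_\eta\Phi\le-(1-\xi)I+\eta n(A+\xi/\varepsilon)\qquad(0\le\eta\le\bar\eta).\tag{12}
$$

By (3), $\varepsilon A\le C$. Any term that is $o(A)$ is therefore at most $\xi/\varepsilon$.

*Case $c<1$.* Take $\Phi=I/(1-c)$, so that $\mathcal G_\eta\Phi\le-I+\eta n/(1-c)$. Starting from one case, any fixed number of initial transitions converge in law to those of a linear birth–death process with birth rate $c$. Fatou's lemma gives $\liminf A\ge1/(1-c)$, and (12) follows.

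*Case $c>1$, $a<2$.* Take $\Phi=U$ and apply Lemma III.3.

*Case $c>1$, $a>2$.* By Lemma III.6(b), both $\varepsilon^2M$ and $\varepsilon$ are smaller than every negative power of $n$. Put

$$
\Phi_1=U-\frac{\xi U^2}{4M}.
$$

This is a $1$-Lipschitz function of $U$, and $0\le\Phi_1\le U$. When $I\ge1$, local infection makes the same jump as an import, at rate at least $\lambda S$. Hence $\mathcal G(U^2)\ge-2UI+\lambda S(\partial^+U)^2$, and

$$
\begin{aligned}
\mathcal G_\eta\Phi_1&\le-\Big(1-\frac\xi2\Big)I-\frac{\xi\lambda S}{4M}(\partial^+U)^2+\eta S|\partial^+U|\\
&\le-\Big(1-\frac\xi2\Big)I+\frac{\bar\eta^2nM}{\xi\lambda}\ \le\ -(1-\xi)I .
\end{aligned}
$$

When $I=0$, we have $\mathcal G_\eta\Phi_1\le\bar\eta nM$. This improves to $\eta nA$ when $R=0$ as well.

Let $g=n$ on $\{I\ge1\}$ and $g=R$ on $\{I=0\}$. Then $\mathcal G_\eta g\le0$ on the first set, and $\mathcal G_\eta g\le-\omega R+\eta n^2$ on the second. Take $\Phi=\Phi_1+kg$ with $k=2\bar\eta nM/\omega$.

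If $I=0$ and $R\ge1$, then $\mathcal G_\eta\Phi\le\bar\eta nM-k\omega/2=0$. At the DFE state, $\mathcal G_\eta\Phi\le\eta n(A+kn)$, and $\varepsilon kn\to0$. This proves (12).

*Closing the loop.* The matrix $[\varepsilon(1-\kappa_j)A_jw_{jk}]$ has bounded entries and spectral radius at most $r$. The spectral radius is uniformly continuous on bounded sets. We may therefore choose $\xi$, independently of $\alpha$, so that

$$
\mathsf B=[(1-\kappa_j)(\varepsilon A_j+\xi)w_{jk}]
$$

has spectral radius below $1-\xi$.

Now fix all parameters, and let constants depend on them. From each state with $V<\kappa_jm$, vaccination is completed within unit time with probability bounded below, uniformly in the import rate. The mass of these states thus decays exponentially.

Extend $\Phi$ by zero to these states, and integrate (12) along (2). The vector $X=\int_0^t\bar I\,ds$ satisfies, componentwise,

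$$
(1-\xi)X\le C\|p(0)-p^d\|\mathbf 1+\mathsf BX .
$$

The matrix $((1-\xi)\mathrm{Id}-\mathsf B)^{-1}$ is nonnegative. Hence $\int_0^\infty\eta_j\,dt\le C\|p(0)-p^d\|$ for every $j$.

Without imports, each finite chain is absorbed at its DFE state. Variation of constants therefore gives

$$
\|p(t)-p^d\|\le Ce^{-t/C}\|p(0)-p^d\|+C\int_0^te^{-(t-s)/C}\sum_j\eta_j(s)\,ds .
$$

This proves both stability and global convergence. ∎

**Theorem 1 (Elimination Threshold).** *Let Assumption 1 hold.*

*(i) If no region is hesitant, or if $a<2$, then $\mathcal R_c\to1$.*

*(ii) If some region is hesitant and $a>2$, then*

$$
\log\mathcal R_c=-\big(\tfrac12\Lambda_{\max}-\Theta\big)_++o(\Lambda_{\max}).
$$

*If in addition $\liminf\Theta/\Lambda_{\max}>1/2$, then $\mathcal R_c\to1$.*

*In particular, when some region is hesitant,*

$$
\mathcal R_c=\begin{cases}1-o(1),&a<2,\\ \exp\big(-(\tfrac12+o(1))\Lambda_{\max}\big),&2<a<3,\\ 1-o(1),&a>3.\end{cases}
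$$

*Proof.* Part (i) follows from Proposition 2 and Lemma II.1.

For (ii), fix $r<1$ and $\delta\in(0,1/2)$. Propositions 1 and 2, Lemma II.1, and (3) give

$$
\min\big\{r,\ C^{-1}A_{\max}e^{-(1/2+\delta)\Lambda_{\max}}\big\}\le\mathcal R_c\le\min\big\{1,\ CA_{\max}e^{-(1/2-\delta)\Lambda_{\max}}\big\}.
$$

A region that is not hesitant has $A_j\le1/(1-c_j)$. Lemma III.7 therefore gives $\log A_{\max}=\Theta+o(\Lambda_{\max})$. Letting $\delta\to0$ and $r\to1$ proves (ii).

Finally, $\Lambda_j/\Delta_j$ is a constant multiple of $m/\alpha^3$. Thus $\Theta=0$ for $a<3$, and $\Theta\sim\Lambda_{\max}$ for $a>3$. ∎

*Remark.* Suppose that all regions have the same confidence $\kappa<1-\gamma/\beta$. Then (ii) reads

$$
-\log\mathcal R_c=\min\{\Lambda/2,\ (\Delta-\Lambda/2)_+\}+o(\Lambda).
$$

On the logarithmic scale, the error of the classical threshold first grows linearly in $m$ and then falls linearly. The threshold becomes asymptotically exact again once $m/\alpha^3$ exceeds, by a fixed margin,

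$$
\frac{2}{K(c)(1-\kappa-\gamma/\beta)}\int_{\hat c}^1\frac{1-b}{c-b}\,db .
$$

## IV. Illustration

In this section, we restate the results in terms of the vaccine confidence that a population needs.

**Corollary 1 (Confidence needed for prevention and for elimination).** *Let Assumption 1 hold with $\beta>\gamma$, a common confidence $\kappa\ne1-\gamma/\beta$, and $\varepsilon=\gamma m^{-3}$. For each such fixed $\kappa$ and all large $\alpha$, the following holds.*

| Community size | DFE locally stable | DFE globally stable |
|---|---|---|
| $a<2$ | always | always |
| $2<a<3$ | always, even for $\kappa=0$ | if and only if $\kappa>1-\gamma/\beta$ |
| $a>3$ | if and only if $\kappa>1-\gamma/\beta$ | if and only if $\kappa>1-\gamma/\beta$ |

*Proof.* Take $\gamma=1$. If $c<1$, then $A$ is bounded. If $c>1$ and $a<2$, then $A\le2n$ by (4) and Lemma III.2. In both cases $\mathcal R_*\to0$, and Proposition 2 applies.

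If $c>1$ and $2<a<3$, then Lemma III.7 gives $A\le Cn$. Thus $\mathcal R_*\to0$, while Proposition 1 gives persistence.

If $c>1$ and $a>3$, then Lemma III.7 gives $\mathcal R_*\to\infty$. ∎

In the middle row, the failure of imported outbreaks to take hold is no evidence that confidence is high enough to remove an established disease. For a sense of scale, a five-day infectious period and one year of immunity give $\alpha^2\approx5\times10^3$ and $\alpha^3\approx4\times10^5$. These figures ignore constants and logarithms, and we have not tested the asymptotics by simulation.

## V. Conclusion and Future Work

We have determined when the community reproduction number governs elimination in a networked SIRS-V$_\kappa$ model with slowly waning immunity. When some region is hesitant, it does so asymptotically for $m=\alpha^{a+o(1)}$ with $a<2$ or $a>3$. For $2<a<3$, the critical coupling for elimination is, to exponential order, the inverse square root of the endemic lifetime of one community. The square root arises because two imported cases are needed to make a community endemic.

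The effect concerns weakly coupled communities, since $\mathcal R_*<1$ forces weak coupling whenever a region is hesitant. We have not treated the boundary cases $a=2$ and $c_j=1$. We have shown persistence from an open set of initial conditions, but not stability of the endemic equilibrium itself. These questions, and networks in which each community has only a few neighbors, are left for future work.

## References

[1] M. S. Bartlett, "Measles periodicity and community size," *J. R. Stat. Soc. A*, vol. 120, 1957.

[2] F. Ball, D. Mollison, and G. Scalia-Tomba, "Epidemics with two levels of mixing," *Ann. Appl. Probab.*, vol. 7, 1997.

[3] F. Ball, "Stochastic and deterministic models for SIS epidemics among a population partitioned into households," *Math. Biosci.*, vol. 156, 1999.

[4] R. Forien and É. Pardoux, "Household epidemic models and McKean–Vlasov Poisson driven stochastic differential equations," *Ann. Appl. Probab.*, vol. 32, 2022.

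[5] J. V. Ross, T. House, and M. J. Keeling, "Calculation of disease dynamics in a population of households," *PLoS ONE*, vol. 5, 2010.

[6] M. Salathé and S. Bonhoeffer, "The effect of opinion clustering on disease outbreaks," *J. R. Soc. Interface*, vol. 5, 2008.

[7] C. H. Leung, M. E. Gibbs, and P. E. Paré, "The impact of vaccine hesitancy on epidemic spreading," arXiv:2109.14000, 2021.

[8] G. Gatti and G. Como, "On the dynamic behavior of the network SIRS epidemic model," arXiv:2604.21065, 2026.

[9] O. A. van Herwaarden and J. Grasman, "Stochastic epidemics: major outbreaks and the duration of the endemic period," *J. Math. Biol.*, vol. 33, 1995.

[10] I. Nåsell, "On the time to extinction in recurrent epidemics," *J. R. Stat. Soc. B*, vol. 61, 1999.

[11] A. Kamenev and B. Meerson, "Extinction of an infectious disease: a large fluctuation in a non-equilibrium system," arXiv:0801.4900, 2008.

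[12] T. Britton and É. Pardoux, "Stochastic epidemics in a homogeneous community," arXiv:1808.05350, 2018.

[13] T. Friedrich, A. Göbel, N. Klodt, M. S. Krejca, and M. Pappik, "Analysis of the survival time of the SIRS process via expansion," arXiv:2205.02653, 2022.

[14] O. A. van Herwaarden, "Stochastic epidemics: the probability of extinction of an infectious disease at the end of a major outbreak," *J. Math. Biol.*, vol. 35, 1997.

[15] T. L. Parsons, B. M. Bolker, J. Dushoff, and D. J. D. Earn, "The probability of epidemic burnout in the stochastic SIR model with vital dynamics," *Proc. Natl. Acad. Sci. USA*, vol. 121, 2024.

[16] G. H. Brill, P. E. J. Silvestrin, and S. Gonçalves, "Epidemic extinction in a continuous SIRS model with vaccination," arXiv:2604.27312, 2026.

[17] J. Arino, C. C. McCluskey, and P. van den Driessche, "Global results for an epidemic model with vaccination that exhibits backward bifurcation," *SIAM J. Appl. Math.*, vol. 64, 2003.

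[18] M. Gyllenberg and I. Hanski, "Single-species metapopulation dynamics: a structured model," *Theor. Popul. Biol.*, vol. 42, 1992.

[19] P. van den Driessche and J. Watmough, "Reproduction numbers and sub-threshold endemic equilibria for compartmental models of disease transmission," *Math. Biosci.*, vol. 180, 2002.

[20] H. Andersson and T. Britton, *Stochastic Epidemic Models and Their Statistical Analysis*. Springer, 2000.

[21] D. G. Kendall, "On the generalized 'birth-and-death' process," *Ann. Math. Statist.*, vol. 19, 1948.

[22] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.
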